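\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\def\K{\mathcal{K}}
\def\D{\mathcal{D}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\g{\mathbf{g}}
\def\u{\mathbf{u}}
\def\v{\mathbf{v}}
\def\w{\mathbf{w}}
\def\p{\mathbf{p}}
\def\e{\mathbf{e}}
\def\n{\mathbf{n}}
\def\cc{\mathbf{c}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\conv}{conv}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{myDef}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The Exact Asymptotic Regret of Projection-free\\ Online Learning with Arbitrary Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
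Projection-free online algorithms access the decision set only through linear optimization (LO). With $T$ rounds, $T$ LO calls and average delay $\bar d$, delayed online Frank-Wolfe has regret at most $7GDT^{3/4}+GD(\bar d+1)T^{1/4}$, where $G$ bounds the gradients and $D$ bounds the diameter. Recent lower bounds show that the exponent $3/4$ cannot be reduced in high dimension, but they leave the leading constant open even without delay. We determine the dimension-free minimax regret up to a factor $1+o(1)$. For every $\bar d=o(T)$, it equals
\[(1+o(1))\,GD\big(T+(2\bar dT)^{2/3}\big)^{3/4}.\]
In particular, the optimal constant in front of $GDT^{3/4}$ is exactly $1$ when there is no delay, and remains $1$ whenever $\bar d=o(\sqrt T)$. The formula extends to any budget of $Q$ calls with $Q\to\infty$ and $Q=o(T^2)$. The upper bound comes from a new deterministic algorithm, which tethers a Frank-Wolfe iterate to a slowly moving target and learns a ball that encloses the decision set. The lower bound uses linear losses and holds for randomized algorithms.
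\end{abstract}

\section{Introduction}
Online convex optimization (OCO) models sequential decisions as a game of $T$ rounds \citep{Hazan16}. In round $t$, a player commits to a point $\x_t$ of a compact convex set $\K\subseteq\R^n$, and an adversary answers with a convex loss $f_t$. The player is judged by the regret
\[R(T)=\sum_{t=1}^Tf_t(\x_t)-\min_{\x\in\K}\sum_{t=1}^Tf_t(\x).\]
Projected gradient steps guarantee $O(\sqrt T)$ regret \citep{Zinkevich03}. When projections are too costly, online Frank-Wolfe (OFW) replaces each of them by one linear optimization (LO) over $\K$, and has $O(T^{3/4})$ regret \citep{HK12}.

\citet{Wan22} studied OFW when gradients arrive late. If the gradients are bounded by $G$, the diameter by $D$, and the average delay is $\bar d$, their main theorem gives
\begin{equation}\label{old}
R(T)\le 7GDT^{3/4}+GD(\bar d+1)T^{1/4}
\end{equation}
with one LO call per received gradient. The best possible order of growth is by now understood. Tuning the step size in their proof to $\bar d$ yields $O(T^{3/4}+\sqrt{\bar dT})$. The second term is needed even with projections \citep{WO02}, and the first was recently shown to be needed even without delay \citep{Sinha26,Weibel26,Aggarwal26}.

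The minimax regret itself has remained unknown. Without delay, the best results that we are aware of place its leading constant between $2^{-1/4}\approx0.841$, for deterministic algorithms \citep{Sinha26}, and $4\cdot3^{-3/4}\approx1.755$ \citep{Weibel25}. Moreover, bounds that hold up to constants cannot say how the cost of delay combines with the cost of avoiding projections, because they do not distinguish a sum from a maximum.

In this paper, we settle both questions. The two costs are $GDT^{3/4}$ and $GD\sqrt{2\bar dT}$, and the minimax regret is asymptotically their $\ell_{4/3}$ norm. Our contributions are the following.
\begin{itemize}
\item First, for each $\tau\in(0,1)$ we give an algorithm that makes one LO call per received gradient, knows nothing about the delays, and has regret at most $(1+o(1))GD(c_1T^{3/4}+c_2\bar dT^{1/4})$, where
\begin{equation}\label{c12}
c_1=\frac{1-\tau^2/2}{(1-\tau^2)^{3/4}},\qquad c_2=\frac{(1-\tau^2)^{3/4}}{\tau}.
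\end{equation}
\item Second, we prove a lower bound for randomized algorithms, which shows that none of these pairs $(c_1,c_2)$ can be improved.
\item Third, we prove both bounds for a general budget of $Q$ calls. If $Q\to\infty$, $Q=o(T^2)$ and $\bar d=o(T)$, the minimax regret is $(1+o(1))GD\big((T^4/Q)^{1/3}+(2\bar dT)^{2/3}\big)^{3/4}$.
\end{itemize}
Section~\ref{sec2} discusses earlier work. Section~\ref{sec3} states the algorithm and the results, Section~\ref{sec4} proves them, and Section~\ref{sec5} lists open questions.

\section{Related Work}\label{sec2}
We discuss the two lines of research that meet in our problem, and indicate the ideas that we borrow.

\subsection{Projection-free OCO Algorithms}
After the work of \citet{HK12}, \citet{GK22} obtained the $T^{3/4}$ rate in a different way. They run gradient descent on a possibly infeasible point, and use Frank-Wolfe steps either to find a feasible point nearby or to separate it from $\K$. Our algorithm builds on this design. \citet{Weibel25} optimized OFW with the help of semidefinite programming and obtained the constant $4\cdot3^{-3/4}$. Faster rates are known under further assumptions, such as strong convexity of the losses or of the set \citep{WZ21,Mhammedi22}, or at the price of a dependence on the dimension \citep{HM20}.

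Three recent papers prove lower bounds without delay. For $b$ calls per round, \citet{Weibel26} show that the regret is $\Omega(b^{-1/4}T^{3/4})$, and \citet{Sinha26} proves the explicit bound $2^{-1/4}GDb^{-1/4}T^{3/4}$ for deterministic algorithms. \citet{Aggarwal26} allows randomization and a total budget of $Q$ calls, and places the minimax regret between $1/100$ and $6$ times $GD\max\{\sqrt T,T(Q+1)^{-1/4}\}$. From these works we take the principle that a player who must always be feasible is confined to the part of $\K$ exposed by the oracle. Our gain in the constant comes from varying the shape of the hard set as more of it is exposed.

We also use three general techniques: potentials that bound the value of the remaining game \citep{RSS12}, averaging of enclosing balls \citep{BLS15}, and hiding directions by a random rotation \citep{Nemirovski94,WS16}.

\subsection{OCO under Delayed Feedback}
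\citet{WO02} analyzed fixed delays by interleaving copies of a non-delayed algorithm, and proved a converse by repeating a loss while its feedback is withheld. We use such repetitions in our lower bound. For arbitrary delays, \citet{QK15} obtained $O(\sqrt{\bar dT})$ regret with projections. \citet{JGS16} and \citet{RAR26} feed the feedback to one base algorithm in order of arrival, and charge the delay to the movement of its iterates. \citet{Wan22} apply this approach to OFW. We follow it as well, and use their count of outstanding gradients. For a sharp result, the movement and the error due to the LO oracle must both be controlled with the right constants.

\section{Main Results}\label{sec3}
We begin with the model, then present the algorithm and its guarantee, and end with the lower bound and the resulting formula.

\subsection{Preliminaries}
The subgradient $\g_t=\nabla f_t(\x_t)$ reaches the player at the end of round $t+d_t-1$, where $d_t\ge1$ is arbitrary. We write $\bar d=\frac1T\sum_td_t$. All norms are Euclidean. We make the same assumptions as \citet{Wan22}.
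\begin{assum}\label{a1}
$\|\nabla f_t(\x)\|\le G$ for all $t$ and all $\x\in\K$.
\end{assum}
\begin{assum}\label{a2}
$\mathbf 0\in\K$, and $\|\x-\y\|\le D$ for all $\x,\y\in\K$.
\end{assum}
An LO call with direction $\w$ returns a point of $\argmax_{\v\in\K}\langle\w,\v\rangle$. The player knows $n,T,G,D$, and has no other access to $\K$. An algorithm may be randomized, but its decisions must lie in $\K$ for every random seed and every instance satisfying the two assumptions. The adversary may react to the player's past decisions and calls.
\begin{myDef}
The minimax regret $R^\ast(T,Q,\bar d)$ is the infimum, over algorithms that make at most $Q$ LO calls, of the supremum of $\E[R(T)]$ over all dimensions, sets, oracles and adversaries that satisfy Assumptions~\ref{a1} and~\ref{a2} and have average delay at most $\bar d$.
\end{myDef}

\subsection{Delayed Tethered Frank-Wolfe}
Fix $\tau\in(0,1)$ and $\delta\in(0,1/2]$. We rescale the space and the losses so that $G=1$ and $D^2=1-\delta$.

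The algorithm keeps a feasible point $\y$, which it plays, and a target $\z$ within distance about $\omega$ of $\y$. Gradients move $\z$ with step size $\eta$, while Frank-Wolfe steps move $\y$ towards $\z$. If $\y$ cannot keep up, then $\z$ is held back along a direction supplied by the oracle. Informally, this costs $\omega+\eta V/(8\omega^2)$ per call, where $V$ is the variance of the recent oracle replies.

The bound $V\le D^2$ is wasteful. For any distribution on $\K$, the function $A(\u)=1-\E_\v\|\u-\v\|^2$ is positive on $\K$, so it describes an enclosing ball. Replies whose mean is near $\z$ have $V\le A(\z)$. If they have $V>1-A(\z)$, they define a ball function that is smaller at $\z$, and mixing it into $A$ is progress. In effect, therefore, $V\le\psi(A(\z))$, where
\[\psi(a)=\max\{0,\min\{a,1-a\}\}.\]

To exploit this, let $\lambda=1/(2c_2)$ with $c_2$ from (\ref{c12}), and define for $a,s>0$
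\begin{equation}\label{J}
J(a,s)=\min_{\mu>0}\left\{\frac34\mu s+\int_0^a\max\left\{\lambda,\frac{\psi(b)}{\mu^3}\right\}db\right\}.
\end{equation}
Let $\mu(a,s)$ be the minimizer, and let $J_a,J_s$ be the partial derivatives; they exist by Lemma~\ref{lemJ} below. The variable $s$ measures the remaining budget, and the floor $\lambda$ limits the speed of $\z$.

We group the calls into blocks of size $k=\lceil Q^{3/8}\rceil$. Block $j$ starts from points $\y_j,\z_j$ and a ball function $A_j$. It uses
\[s_j=1+\delta-\frac{(j-1)k}{Q},\qquad \Psi_j(\u)=Q^{3/4}J(A_j(\u),s_j),\qquad \D_j=\{\u:A_j(\u)\ge\delta/4\},\]
and, with $a_j=A_j(\z_j)$, the parameters
\begin{equation}\label{par}
\omega_j=\frac{\mu(a_j,s_j)}{2Q^{1/4}},\qquad \eta_j=\frac{1}{2Q^{3/4}J_a(a_j,s_j)},\qquad \gamma_j=\frac{\eta_j}{2\omega_j}.
\end{equation}
Each block consumes $m=kT/Q$ gradients. Since $m$ need not be an integer, let $\hat\g(r)$ be the $\lceil r\rceil$-th gradient to arrive for $0<r\le T$, let $\hat\g(r)=\mathbf 0$ for $r>T$, and put
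\[\bar\g_j=\frac QT\int_{(j-1)m}^{jm}\hat\g(r)\,dr,\qquad\text{so that }\|\bar\g_j\|\le k.\]
For $Q=T$, this is the sum of $k$ consecutively received gradients. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[t]
\caption{Delayed Tethered Frank-Wolfe}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T,Q,\tau,\delta$
\STATE \textbf{Initialization:} $\y_1=\z_1=\mathbf 0$ and $A_1(\u)=1-\|\u\|^2$
\FOR{$j=1,2,\dots$}
\STATE Set $\p_0=\y_j$, and play $\y_j$ in every round that begins during this block
\FOR{$i=0,\dots,k-1$}
\STATE Wait until at least $((j-1)k+i+1)T/Q$ gradients have arrived in total
\STATE Set $\w_i=\z_j-\p_i$ and compute $\v_i\in\argmax_{\v\in\K}\langle\w_i,\v\rangle$
\STATE Set $\Gamma_i=\langle\w_i,\v_i-\y_j\rangle$ and $\p_{i+1}=\p_i+\gamma_j(\v_i-\y_j)$
\ENDFOR
\STATE Pick $\iota\in\argmin_{i<k}\Gamma_i$ and set $\n_j=\w_\iota/\|\w_\iota\|$ (any unit vector if $\w_\iota=\mathbf 0$)
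\STATE Let $\y_{j+1}$ be the point of $\conv\{\p_0,\p_\iota,\p_k\}$ nearest to $\z_j$, and set $\ell_j=\omega_j-\|\z_j-\y_{j+1}\|$
\STATE Define $B_j(\u)=1-\frac1k\sum_{i<k}\|\u-\v_i\|^2$
\STATE Set $A_{j+1}=A_j+Q^{-1/2}(B_j-A_j)$ if $B_j(\z_j)<a_j$, and $A_{j+1}=A_j$ otherwise
\STATE Define $F_j(\u)=\Psi_{j+1}(\u)-\langle\nabla\Psi_j(\z_j)+\bar\g_j,\u\rangle$
\STATE Set $\z_{j+1}=\argmax\{F_j(\u):\u\in\D_{j+1},\ \langle\n_j,\u-\z_j\rangle\le\ell_j\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm makes at most $Q$ calls, and for $Q=T$ it makes one call per received gradient. It needs no time stamps and stores $O(1)$ vectors, because $A_j$ and $B_j$ are each described by a center and a scalar. Since $\Psi_{j+1}$ is radial about the center of $A_{j+1}$, the last step is a concave maximization in two variables.

\begin{thm}\label{upper}
For every $\tau\in(0,1)$ and $\delta\in(0,1/2]$ there is $Q_0=Q_0(\tau,\delta)$ with the following property. Under Assumptions~\ref{a1} and~\ref{a2}, for all $Q\ge Q_0$, all $n$ and $T$, and all delays, Algorithm~\ref{alg} plays points of $\K$ and ensures
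\[R(T)\le(1+3\delta)\,GD\left(c_1\frac{T}{Q^{1/4}}+c_2\,\bar d\,Q^{1/4}\right),\]
where $c_1$ and $c_2$ are defined in (\ref{c12}).
\end{thm}
\begin{remark}
Let $Q=T$ be large. With $\tau=2/3$ and small $\delta$, the regret is at most $1.21GDT^{3/4}+0.97GD\bar dT^{1/4}$. This improves both terms of (\ref{old}), under the same assumptions and with the same number of calls. As $\tau\to0$, the coefficient $c_1$ tends to $1$.
\end{remark}

\subsection{Lower Bound and Minimax Regret}
Our adversary withholds feedback during the first $L$ and the last $L$ rounds, and exploits the shortage of LO calls in between.
\begin{thm}\label{lower}
For every $\tau,\delta\in(0,1)$ there is $Q_1=Q_1(\tau,\delta)$ with the following property. Let $Q\ge Q_1$, and let $0\le L\le T/2$ be an integer. For every randomized algorithm with at most $Q$ calls, there is an instance satisfying Assumptions~\ref{a1} and~\ref{a2}, with linear losses and $\sum_td_t=T+L(L-1)$, on which
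\[\E[R(T)]\ge(1-\delta)\,GD\left((1-\tau^2)^{1/4}\,\frac{T-2L}{Q^{1/4}}+\sqrt{2\tau}\,L\right).\]
\end{thm}
\begin{remark}
The dimension of the instance is polynomial in $Q$, and the losses depend on the player only through the number of calls made so far. Hence the adversary can be taken oblivious if the algorithm is deterministic, or if it follows a fixed schedule such as one call per round or per received gradient.
\end{remark}
Optimizing $\tau$ in the two theorems gives our main result.
\begin{thm}\label{main}
Suppose that $T,Q\to\infty$ with $Q=o(T^2)$ and $1\le\bar d=o(T)$. Then
\[R^\ast(T,Q,\bar d)=(1+o(1))\,GD\left(\left(\frac{T^4}{Q}\right)^{1/3}+(2\bar dT)^{2/3}\right)^{3/4}.\]
In particular, $R^\ast(T,T,\bar d)=(1+o(1))GD\big(T+(2\bar dT)^{2/3}\big)^{3/4}$.
\end{thm}
\begin{remark}
For $Q=T$, the regret $(1+o(1))GDT^{3/4}$ is thus attainable exactly when $\bar d=o(\sqrt T)$. Attaining the formula in general uses $\bar d$ to choose the parameters. A player who does not know $\bar d$ has the linear bounds of Theorem~\ref{upper}. The proof of Theorem~\ref{main} shows that each of them, as $\delta\to0$, meets the formula at $2\bar d\sqrt Q/T=(\tau^2/(1-\tau^2))^{3/2}$. Consequently, no algorithm can lower one coefficient in (\ref{c12}) without raising the other.
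\end{remark}

\section{Theoretical Analysis}\label{sec4}
For the upper bound, we show that the targets have small regret and move slowly, and that the played points stay tethered to them. For the lower bound, we build a set whose exposed vertices follow the same profile $\psi$. Throughout, constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\tau$ and $\delta$, and $Q$ is sufficiently large in terms of these two numbers.

\subsection{Preliminaries for the Analysis of Algorithm~\ref{alg}}
We need the following properties of $J$.
\begin{lem}\label{lemJ}
The minimizer $\mu=\mu(a,s)$ in (\ref{J}) is unique, and $J$ is continuously differentiable with
\[J_s=\tfrac34\mu,\qquad J_a=\max\{\lambda,\psi(a)/\mu^3\}.\]
On compact subsets of $(0,\infty)^2$, both $\mu$ and $J_a$ are Lipschitz and lie between positive constants. Moreover, $J$ is concave in $a$, and $J(1,1+\delta)\le(1+\delta)c_1$.
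\end{lem}
For the analysis, we let the algorithm continue after round $T$, without waiting once all gradients have arrived, until $M=\lceil Q/k\rceil$ blocks are complete. Then $s_j\in[\delta/2,2]$ for $j\le M+1$. Put
\[h=Q^{-3/8},\qquad\xi=Q^{-1/20},\]
and note that $kh=\Theta(1)$.

By construction, $A_j(\u)=1-\E_\v\|\u-\v\|^2$ for some distribution on $\K$. If $\cc_j\in\K$ is its mean, then $A_j(\u)=A_j(\cc_j)-\|\u-\cc_j\|^2$. We have $A_j\le1$ everywhere and $A_j\ge\delta$ on $\K$. Whenever $\z_j\in\D_j$, Lemma~\ref{lemJ} gives
\begin{equation}\label{orders}
\omega_j=\Theta(Q^{-1/4}),\qquad\eta_j=\Theta(Q^{-3/4}),\qquad\gamma_j=\Theta(Q^{-1/2}),\qquad\eta_j\le c_2Q^{-3/4}.
\end{equation}
The gradient
\begin{equation}\label{grad}
\nabla\Psi_j(\u)=-2Q^{3/4}J_a(A_j(\u),s_j)(\u-\cc_j)
\end{equation}
is $O(Q^{3/4})$-Lipschitz on $\D_j$. Finally, applying the concavity of $J$ in $a$ and expanding the quadratic $A_j$, we get for $\u,\u'\in\D_j$
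\begin{equation}\label{conc}
\Psi_j(\u')\le\Psi_j(\u)+\langle\nabla\Psi_j(\u),\u'-\u\rangle-Q^{3/4}J_a(A_j(\u),s_j)\|\u'-\u\|^2.
\end{equation}

\subsection{Proof of Theorem~\ref{upper}}
The proof rests on two lemmas, neither of which involves the delays.
\begin{lem}\label{lemtrack}
Algorithm~\ref{alg} is well defined. For $j\le M+1$, we have $\y_j\in\K$, $\z_j\in\D_j$ and
\begin{equation}\label{tether}
\|\z_j-\y_j\|\le\omega_j+\xi h.
\end{equation}
For $j\le M$, we have $\|\z_{j+1}-\z_j\|+|\omega_{j+1}-\omega_j|\le S$, where $S=(1+O(\xi))c_2kQ^{-3/4}$.
\end{lem}
\begin{lem}\label{lemreg}
For every $\x^\ast\in\K$,
\[\sum_{j=1}^M\big(\langle\bar\g_j,\z_j-\x^\ast\rangle+k\omega_j\big)\le\big((1+\delta)c_1+O(\xi)\big)Q^{3/4}.\]
\end{lem}
Let $i_t$ be the position of $\g_t$ in the order of arrival, and let $o_t<i_t$ be the number of gradients received before round $t$. The number $t-o_t$ counts the rounds $t'$ with $t'\le t\le t'+d_{t'}-1$. Since $t\mapsto i_t$ is a permutation,
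\begin{equation}\label{count}
\sum_{t=1}^T(i_t-o_t)=\sum_{t=1}^T(t-o_t)\le\bar dT.
\end{equation}
In round $t$ the algorithm plays $\y_{j_t}$, where $j_t=\lfloor o_t/m\rfloor+1$. For $r\in(i_t-1,i_t]$, we have $\hat\g(r)=\g_t$, and the index $j(r)=\lceil r/m\rceil$ satisfies $0\le j(r)-j_t\le(i_t-o_t)/m+1$. Hence Lemma~\ref{lemtrack} gives
\begin{align*}
\langle\g_t,\x_t-\x^\ast\rangle&\le\langle\g_t,\z_{j_t}-\x^\ast\rangle+\omega_{j_t}+\xi h\\
&\le\langle\hat\g(r),\z_{j(r)}-\x^\ast\rangle+\omega_{j(r)}+\frac Sm(i_t-o_t)+O(h).
\end{align*}
We integrate over $r\in(i_t-1,i_t]$ and sum over $t$. Taking $\x^\ast$ to be the best fixed decision, we obtain from convexity, (\ref{count}) and Lemma~\ref{lemreg} that
\begin{align*}
R(T)&\le\frac TQ\sum_{j=1}^M\big(\langle\bar\g_j,\z_j-\x^\ast\rangle+k\omega_j\big)+\frac Sm\bar dT+O(Th)\\
&\le(1+\delta+O(\xi))\left(c_1TQ^{-1/4}+c_2\bar dQ^{1/4}\right).
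\end{align*}
Undoing the normalization multiplies this by $GD/\sqrt{1-\delta}\le(1+\delta)GD$. As $(1+\delta)^2\le1+5\delta/2$ and $\xi\to0$, the theorem follows.

\subsection{Proof of Lemma~\ref{lemJ}}
The derivative in $\mu$ of the objective in (\ref{J}) is $\frac{3}{4\mu^4}\big(s\mu^4-I(a,\mu)\big)$, where
\[I(a,\mu)=4\int_0^a\psi(b)\,\mathbf 1\{\psi(b)>\lambda\mu^3\}\,db.\]
The function $I$ is nondecreasing in $a$, nonincreasing in $\mu$, and has a positive limit as $\mu\to0$. It is locally Lipschitz, because $|\psi'|=1$ almost everywhere on $(0,1)$. So the minimizer is the unique root of $s\mu^4=I(a,\mu)$.

This root is nondecreasing in $a$ and nonincreasing in $s$, and therefore lies between positive constants on compact sets. It is Lipschitz there, because $s\mu^4-I(a,\mu)$ increases in $\mu$ at rate at least $4s\mu^3$. The envelope theorem now gives the formulas for $J_s$ and $J_a$, and with them the stated regularity of $J_a$.

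For concavity, we check that the continuous function $J_a$ is nonincreasing in $a$. For $a\ge1/2$, this holds because $\psi$ is nonincreasing and $\mu$ is nondecreasing. For $a\le1/2$, the positivity of $I$ at the root forces $\lambda\mu^3<a$, and the equation becomes $s\mu^4=2(a^2-\lambda^2\mu^6)$. Thus
\[J_a^2=\frac{a^2}{\mu^6}=\lambda^2+\frac{s}{2\mu^2},\]
which is again nonincreasing in $a$.

Finally, substitute $\mu=(1-\tau^2)^{1/4}$ into (\ref{J}). Then $\lambda\mu^3=\tau/2$, and so
\[J(1,1)\le\frac34\mu+\lambda\tau+\frac{1-\tau^2}{4\mu^3}=\mu+\lambda\tau=c_1.\]
The inequality $J(1,1+\delta)\le(1+\delta)J(1,1)$ is immediate from (\ref{J}).

\subsection{Proof of Lemma~\ref{lemtrack}}
We use induction on $j$. The claims about $\y_1$ and $\z_1$ are clear. Assume that $\y_j\in\K$, $\z_j\in\D_j$ and (\ref{tether}) hold, and drop the index $j$ from $\omega,\eta,\gamma,\ell,\n$ and $F$.

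\paragraph{The feasible point.} By (\ref{orders}), $k\gamma=\Theta(Q^{-1/8})\le1$. Hence every $\p_i$ is a convex combination of $\y_j$ and oracle replies, and $\y_{j+1}\in\K$. We have $\Gamma_i\ge0$ because $\y_j\in\K$, and
\begin{equation}\label{fw}
\|\w_{i+1}\|^2=\|\w_i\|^2-2\gamma\Gamma_i+\gamma^2\|\v_i-\y_j\|^2,
\end{equation}
where $\w_k=\z_j-\p_k$. Both $k\gamma^2$ and $\omega h$ are $\Theta(Q^{-5/8})$, so for $0\le i\le k$,
\begin{equation}\label{wnorm}
\|\w_i\|^2\le(\omega+\xi h)^2+k\gamma^2=\omega^2+O(\omega h).
\end{equation}
Also, $\y_{j+1}$ is at least as close to $\z_j$ as $\p_0=\y_j$, so $\ell\ge-\xi h$.

\paragraph{The target.} Since $A_{j+1}\ge\delta$ on $\K$ and $\z_j$ is within $O(Q^{-1/4})$ of $\K$, the ball of radius $Q^{-1/4}$ around $\z_j$ lies in the interior of $\D_{j+1}$. The differences $A_{j+1}(\z_j)-A_j(\z_j)$, $\cc_{j+1}-\cc_j$ and $s_{j+1}-s_j$ all have size $O(Q^{-1/2})$. Thus (\ref{grad}) gives
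\begin{equation}\label{gradF}
\|\nabla F(\z_j)\|\le\|\bar\g_j\|+O(Q^{1/4})\le(1+O(\xi))k.
\end{equation}
The point $\z'=\z_j+\min\{\ell,0\}\n$ satisfies both constraints in the definition of $\z_{j+1}$. So $\z_{j+1}$ exists, and it is unique by (\ref{conc}). Write $\Delta=\z_{j+1}-\z_j$. By (\ref{gradF}), the Lipschitz continuity of $\nabla F$, and (\ref{conc}),
\begin{equation}\label{Fdiff}
-O(1)\le F(\z')-F(\z_j)\le F(\z_{j+1})-F(\z_j)\le2k\|\Delta\|-\lambda Q^{3/4}\|\Delta\|^2.
\end{equation}
Since $kh=\Theta(1)$ and $Q^{3/4}h^2=1$, this forces $\|\Delta\|=O(h)$. In particular, $\z_{j+1}$ is interior to $\D_{j+1}$, and the optimality conditions give a multiplier $\beta\ge0$ with
\begin{equation}\label{kkt}
\nabla F(\z_{j+1})=\beta\n,\qquad\beta\langle\n,\Delta\rangle=\beta\ell,\qquad\beta=O(k).
\end{equation}
The last bound holds because $\beta\le\|\nabla F(\z_j)\|+O(Q^{3/4}h)$.

At both $\u=\z_j$ and $\u=\z_{j+1}$, we have $2Q^{3/4}J_a(A_{j+1}(\u),s_{j+1})=(1+O(h))/\eta$. Applying (\ref{conc}) to $\Psi_{j+1}$ in both directions and adding, we get
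\[\langle\nabla F(\z_{j+1})-\nabla F(\z_j),\Delta\rangle\le-(1-O(h))\|\Delta\|^2/\eta.\]
Together with (\ref{gradF}) and (\ref{kkt}), this yields
\begin{equation}\label{key}
\beta\ell\le k\|\Delta\|-\frac{\|\Delta\|^2}{\eta}+O(\xi)\le\frac{k^2\eta}{4}+O(\xi).
\end{equation}
On the other hand, $\beta\ell\ge-\beta\xi h\ge-O(\xi)$. As $k^2\eta=\Theta(1)$, the first inequality in (\ref{key}) implies $\|\Delta\|\le(1+O(\xi))k\eta$. Moreover, $|a_{j+1}-a_j|+|s_{j+1}-s_j|=O(h)$, so
\begin{equation}\label{domega}
|\omega_{j+1}-\omega|=O(Q^{-1/4}h).
\end{equation}
With $\eta\le c_2Q^{-3/4}$, this proves the movement bound.

\paragraph{The tether.} Let $\w^+=\z_j-\y_{j+1}$, so that $\|\w^+\|=\omega-\ell$ and $\z_{j+1}-\y_{j+1}=\w^++\Delta$. Call the block \emph{tight} if $\ell\le\|\Delta\|$. If it is not tight, then $\|\w^++\Delta\|\le\omega$, and $\beta=0$ by (\ref{kkt}).

If it is tight, then $|\ell|=O(h)$. Since $\y_{j+1}$ is the projection of $\z_j$ onto a triangle containing $\p_0$ and $\p_\iota$, (\ref{wnorm}) gives $\|\w_i-\w^+\|^2\le\|\w_i\|^2-\|\w^+\|^2=O(\omega h)$ for $i\in\{0,\iota\}$. That is,
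\begin{equation}\label{align}
\|\w_0-\w^+\|+\|\w_\iota-\w^+\|=O(Q^{-1/16}\omega).
\end{equation}
Hence $\n$ is within $O(Q^{-1/16})$ of $\w^+/\|\w^+\|$, and
\[\|\w^++\Delta\|\le\|\w^+\|+\frac{2\langle\w^+,\Delta\rangle+\|\Delta\|^2}{2\|\w^+\|}\le\omega-\ell+\langle\n,\Delta\rangle+O(Q^{-1/16}h)\le\omega+O(Q^{-1/16}h).\]
In both cases, (\ref{domega}) and $Q^{-1/16}=o(\xi)$ give (\ref{tether}) for $j+1$. None of the implied constants depends on $j$, so the induction is complete.

\subsection{Proof of Lemma~\ref{lemreg}}
Fix a block $j$, keep the notation of the previous proof, and put $\pi=\max\{0,a_j-B_j(\z_j)\}$. Then $\pi=O(1)$ and $A_{j+1}(\z_j)=a_j-Q^{-1/2}\pi$.

\paragraph{Variance of the replies.} Let $\bar\v=\frac1k\sum_{i<k}\v_i$ and $V=\frac1k\sum_{i<k}\|\v_i-\bar\v\|^2$. Since $k\gamma(\bar\v-\y_j)=\w_0-\w_k$, (\ref{wnorm}) shows that $\bar\v$ is within $O(Q^{-1/8})$ of both $\y_j$ and $\z_j$. From
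\[A_j(\bar\v)-V=\frac1k\sum_{i<k}A_j(\v_i)\ge\delta,\]
we get $V\le a_j-\delta+O(Q^{-1/8})\le a_j$. From $B_j(\z_j)=1-V-\|\z_j-\bar\v\|^2$, we get $V\le1-a_j+\pi$. Therefore $V\le\psi(a_j)+\pi$. By (\ref{par}) and $J_a\ge\psi/\mu^3$, we also have $\gamma\psi(a_j)\le2\omega^2$. It follows that
\begin{equation}\label{var}
\frac{\gamma}{2k}\sum_{i<k}\|\v_i-\y_j\|^2=\frac\gamma2\big(V+\|\bar\v-\y_j\|^2\big)\le\omega^2+O\big((\pi+\xi)\omega^2\big).
\end{equation}

\paragraph{Cost of holding the target back.} We claim that
\begin{equation}\label{cut}
\beta\langle\n,\x^\ast-\z_j\rangle\le\frac{k\omega}2+O\big((\pi+\xi)Q^{1/8}\big).
\end{equation}
This is trivial unless the block is tight, so assume that it is. Then
\[\|\w_0\|^2-\|\w_k\|^2\le(\omega+\xi h)^2-(\omega-\ell)^2\le2\omega\ell+O(\xi\omega h).\]
We sum (\ref{fw}) over $i$ and divide by $2k\gamma$. By the choice of $\iota$, (\ref{var}) and $h/(k\gamma)=\Theta(\omega)$,
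\[\Gamma_\iota\le\frac{\omega\ell}{k\gamma}+\omega^2+O\big((\pi+\xi)\omega^2\big).\]
By (\ref{align}), we have $\|\w_\iota\|=(1+O(\xi))\omega$ and $\langle\w_\iota,\w_0\rangle=(1+O(\xi))\omega^2$. The optimality of $\v_\iota$ thus gives
\[\langle\n,\x^\ast-\z_j\rangle\le\frac{\Gamma_\iota-\langle\w_\iota,\w_0\rangle}{\|\w_\iota\|}\le\frac{\ell}{k\gamma}+O\big((\pi+\xi)\omega\big),\]
where we used $|\ell|/(k\gamma)=O(\omega)$. Now multiply by $\beta=O(k)$ and apply (\ref{key}). Since $k\eta/(4\gamma)=k\omega/2$, and both $k\omega$ and $1/(k\gamma)$ are $\Theta(Q^{1/8})$, we obtain (\ref{cut}).

\paragraph{The potential.} Define $\Phi_j=\Psi_j(\z_j)+\langle\nabla\Psi_j(\z_j),\x^\ast-\z_j\rangle$. By (\ref{conc}), $\Phi_j\ge\Psi_j(\x^\ast)\ge0$. Since $\z_1=\cc_1=\mathbf 0$, we have $\Phi_1=Q^{3/4}J(1,1+\delta)$. The first identity in (\ref{kkt}) reads $\nabla\Psi_{j+1}(\z_{j+1})=\nabla\Psi_j(\z_j)+\bar\g_j+\beta\n$. Hence
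\begin{align*}
\Phi_{j+1}&=F(\z_{j+1})+\langle\nabla\Psi_j(\z_j)+\bar\g_j,\x^\ast\rangle+\beta\langle\n,\x^\ast-\z_{j+1}\rangle\\
&\le\Phi_j+\Psi_{j+1}(\z_j)-\Psi_j(\z_j)-\langle\bar\g_j,\z_j-\x^\ast\rangle+\beta\langle\n,\x^\ast-\z_j\rangle+O(1),
\end{align*}
where the inequality uses $F(\z_{j+1})\le F(\z_j)+O(1)$, from (\ref{Fdiff}), and $\beta\|\Delta\|=O(1)$. Because $J_a\ge\lambda$ and $J_s=\frac34\mu$ is Lipschitz,
\begin{align*}
\Psi_{j+1}(\z_j)-\Psi_j(\z_j)&=Q^{3/4}\big(J(a_j-Q^{-1/2}\pi,\,s_j-k/Q)-J(a_j,s_j)\big)\\
&\le-\lambda Q^{1/4}\pi-\tfrac32k\omega+O(1).
\end{align*}
The term $-\lambda Q^{1/4}\pi$ absorbs the term $O(\pi Q^{1/8})$ in (\ref{cut}). Therefore
\[\langle\bar\g_j,\z_j-\x^\ast\rangle+k\omega_j\le\Phi_j-\Phi_{j+1}+O(\xi Q^{1/8}).\]
Summing over the $M=O(Q^{5/8})$ blocks and bounding $\Phi_1$ by Lemma~\ref{lemJ} proves the lemma.

\subsection{Proof of Theorem~\ref{lower}}
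The notation of this proof is independent of Algorithm~\ref{alg}. Define $\epsilon>0$ by $\epsilon^4=(1-\tau^2)/(Q+1/\tau)$. The hard set is built on the following configuration.
\begin{lem}\label{lemchain}
There is an integer $N$ with $Q\le N=O(Q)$ for which the following holds. Given orthonormal vectors $\e_0,\dots,\e_{N+1}$, there are points $\v_0=\mathbf 0,\v_1,\dots,\v_{N+1}$ and unit vectors $\n_0,\dots,\n_N$ such that, with $\x^\ast=\v_{N+1}$:
\begin{enumerate}
\item[(i)] $\v_l$ and $\n_l$ are linear combinations of $\e_0,\dots,\e_l$ with fixed coefficients;
\item[(ii)] $\|\v_i-\v_l\|^2\le1+\epsilon^2$ for all $i$ and $l$;
\item[(iii)] $\langle\n_l,\x^\ast-\v_i\rangle\ge\epsilon$ for $0\le i\le l\le N$;
\item[(iv)] $\langle\e_0,\x^\ast\rangle=\sqrt{\tau/2}$ and $-\langle\e_{N+1},\x^\ast\rangle\ge\sqrt{\tau/2}-O(\epsilon^4)$.
\end{enumerate}
\end{lem}

\paragraph{The instance.} Let $\e_0,\dots,\e_{N+1}$ be a uniformly random orthonormal system in $\R^n$. Put $\zeta=\epsilon^2/(N+2)$ and $r_i=\epsilon^2-i\zeta$. Let $\K_l$ be the convex hull of the balls with centers $\v_i$ and radii $r_i$ for $0\le i\le l$. We may assume that all query directions $\w$ are unit vectors. The oracle of $\K_l$ returns $\v_i+r_i\w$ for the smallest $i\le l$ that maximizes $\langle\w,\v_i\rangle+r_i$.

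The decision set is $\K=\K_{N+1}$. Every $\K_l$ contains the origin and has diameter at most $1+3\epsilon^2\le2$. By scaling, we may assume that $G=1$ and $D=1+3\epsilon^2$. The losses are $f_t(\x)=\langle\g_t,\x\rangle$, chosen in three phases.
\begin{itemize}
\item For $t\le L$, $\g_t=-\e_0$, and it is delivered at the end of round $L$.
\item For $L<t\le T-L$, $\g_t=-\n_l$ and $d_t=1$, where $l$ is the number of calls made before $\x_t$ is played.
\item For $t>T-L$, $\g_t=\e_{N+1}$, and it is delivered at the end of round $T$.
\end{itemize}
The total delay is $T+L(L-1)$. We ignore calls made after $\x_T$ is played.

\paragraph{What the player can learn.} Define the \emph{level} to be $0$ until the gradients of the first phase are delivered. From then on, and from the start if $L=0$, it is the total number of calls made, including a call in progress. The level never decreases and never exceeds $Q\le N$. Fix the player's seed, and consider a simulated run in which each call at level $l$ is answered by the oracle of $\K_l$.

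By (i) and induction, the direction $\w$ of a call at level $l$ in this run is a function of $\e_0,\dots,\e_{l-1}$ only. Conditionally on these vectors, each of $\e_l,\dots,\e_{N+1}$ is uniform on the unit sphere of their orthogonal complement. So the projection of $\w$ onto the span of $\e_l,\dots,\e_{N+1}$ has expected squared norm at most $(N+2)/(n-N)$. Let $\mathcal E$ be the event that this projection has norm less than $\zeta/2$ for every call. By Markov's inequality and a union bound, $\Pr(\mathcal E)\ge1-\epsilon^2$ for some $n$ that is polynomial in $Q$.

Assume that $\mathcal E$ holds, and consider a call at level $l$. For $i>l$, the explicit formula (\ref{vertices}) below shows that $\v_i-\v_l$ lies in the span of $\e_l,\dots,\e_{N+1}$. Its norm is at most $2$, so
\[\langle\w,\v_i-\v_l\rangle<\zeta\le r_l-r_i.\]
Hence the oracles of $\K_l,\dots,\K_{N+1}$ all give the same reply. This has two consequences. First, the simulated run coincides with the true run on $\K$. Second, if $\x_t$ is played at level $l$, then the run up to that moment is also a valid run on $\K_l$. The algorithm must be feasible on that instance as well, so $\x_t\in\K_l$.

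\paragraph{The regret.} On $\mathcal E$, a decision played at level $l$ is within $\epsilon^2$ of $\conv\{\v_0,\dots,\v_l\}$. By (iii), $\langle\g_t,\x_t-\x^\ast\rangle\ge\epsilon-\epsilon^2$ in the second phase. The level is $0$ in the first phase and at most $N$ in the third. So (i) and (iv) give $\langle\g_t,\x_t-\x^\ast\rangle\ge\sqrt{\tau/2}-O(\epsilon^2)$ in these two phases. Outside $\mathcal E$, the regret is at least $-2T$. Averaging over the seed and the orthonormal system, we get
\[\E[R(T)]\ge(T-2L)\epsilon+\sqrt{2\tau}L-O(\epsilon^2T)\ge(1-O(\epsilon))\big((T-2L)\epsilon+\sqrt{2\tau}L\big).\]
Some fixed orthonormal system satisfies the same bound in expectation over the seed. As $Q\to\infty$, we have $\epsilon Q^{1/4}\to(1-\tau^2)^{1/4}$ and $D\to1$, which proves the theorem.

\subsection{Proof of Lemma~\ref{lemchain}}
Let $m_0=0$ and $m_1=\tau/2$. As long as $m_i<1-\tau/2$, where $i\ge1$, set
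\[m_{i+1}=m_i+\frac{\epsilon^4}{4\psi(m_i)},\]
and let $m_{N+1}$ be the first term that is at least $1-\tau/2$. For $1\le i\le N$, the increment $m_{i+1}-m_i$ lies in $[\epsilon^4/2,\epsilon^4/(2\tau)]$. Hence $N=O(Q)$ and $m_{N+1}\le1-\tau/2+\epsilon^4/(2\tau)<1$. Since $\psi$ is $1$-Lipschitz,
\[\frac{N\epsilon^4}4=\sum_{i=1}^N\psi(m_i)(m_{i+1}-m_i)\ge\int_{\tau/2}^{1-\tau/2}\psi(b)\,db-\frac{\epsilon^4}{4\tau}=\frac{1-\tau^2}{4}-\frac{\epsilon^4}{4\tau}=\frac{Q\epsilon^4}{4},\]
so $N\ge Q$. Put $\alpha_i=\sqrt{m_{i+1}-m_i}$ and $b_i=\sqrt{\psi(m_i)}$, and define
\begin{equation}\label{vertices}
\v_i=\sum_{j<i}\alpha_j\e_j-b_i\e_i,\qquad 0\le i\le N+1.
\end{equation}
Then $b_0=0$, and $2\alpha_ib_i=\epsilon^2$ for $1\le i\le N$. Property (iv) holds because $\alpha_0^2=\tau/2$ and $b_{N+1}^2=1-m_{N+1}$. For $i<l$, we use $b_i^2\le m_i$ and $b_l^2\le1-m_l$ to get
\[\|\v_l-\v_i\|^2=(m_l-m_i)+b_i^2+b_l^2+2\alpha_ib_i\le1+\epsilon^2,\]
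which is (ii).

For (iii), fix $l\le N$ and set $q_{l+1}=1$. For $i=l,\dots,0$, set $p_i=q_{i+1}/(\alpha_i+b_i)$ and $q_i=b_ip_i$, so that $\alpha_ip_i=q_{i+1}-q_i$. The vector $\p=\sum_{i\le l}p_i\e_i$ satisfies, for every $i\le l$,
\[\langle\p,\x^\ast-\v_i\rangle=b_ip_i+\sum_{j=i}^l\alpha_jp_j=q_{l+1}=1.\]
Moreover, $q_{i+1}^2-q_i^2=(\alpha_i^2+2\alpha_ib_i)p_i^2\ge\epsilon^2p_i^2$, where the case $i=0$ uses $\tau/2\ge\epsilon^2$. Summing over $i$ gives $\|\p\|\le1/\epsilon$. So $\n_l=\p/\|\p\|$ satisfies (iii), and (i) holds by construction.

\subsection{Proof of Theorem~\ref{main}}
Assume that $G=D=1$, and write $X=TQ^{-1/4}$ and $Y=\sqrt{2\bar dT}$. We must show that $R^\ast/(X^{4/3}+Y^{4/3})^{3/4}\to1$. By passing to subsequences, we may assume that $Y/X\to\rho\in[0,\infty]$.

For the lower bound, take $L=\lfloor\sqrt{(\bar d-1)T}\rfloor$, so that $T+L(L-1)\le\bar dT$. The hypotheses give $L=o(T)$ and $\sqrt2L\ge Y-O(\sqrt T)=Y-o(X)$. For each fixed $\tau$, Theorem~\ref{lower} then yields
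\[R^\ast\ge(1-o(1))\big((1-\tau^2)^{1/4}X+\tau^{1/2}Y\big).\]
As $\tau$ varies, the two coefficients trace the positive part of the unit $\ell_4$ sphere in $\R^2$. The duality of $\ell_4$ and $\ell_{4/3}$ gives the required bound.

For the upper bound, Theorem~\ref{upper} yields $R^\ast\le(1+o(1))\big(c_1X+c_2Y^2/(2X)\big)$ for each fixed $\tau$. If $0<\rho<\infty$, put $W=1+\rho^{4/3}$ and choose $\tau^2=\rho^{4/3}/W$. Then
\[c_1=\big(1+\tfrac12\rho^{4/3}\big)W^{-1/4},\qquad c_2=\rho^{-2/3}W^{-1/4},\qquad c_1+\tfrac12c_2\rho^2=W^{3/4},\]
as required. If $\rho=0$, we let $\tau\to0$, so that $c_1\to1$.

If $\rho=\infty$, fix $\rho'>0$ and use only $Q'=\lfloor(\rho'T/Y)^4\rfloor$ calls. Eventually $Q'\le Q$, and $Q'\to\infty$ because $\bar d=o(T)$. The case of a finite ratio gives $R^\ast\le(1+o(1))\big(1+(\rho')^{-4/3}\big)^{3/4}Y$. Letting $\rho'\to\infty$ completes the proof.

\section{Conclusion and Future Work}\label{sec5}
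We have determined the leading term of the dimension-free minimax regret of projection-free OCO with arbitrary delays. With $T$ LO calls, avoiding projections costs $GDT^{3/4}$, delay costs $GD\sqrt{2\bar dT}$, and the two costs combine in the $\ell_{4/3}$ norm.

Our result is asymptotic. The threshold $Q_0$ produced by the proof is very large, and the size of the second-order term is open. It would be useful to have an algorithm that approaches the optimal constant at moderate horizons. We also leave open the exact constants for strongly convex losses, and for the boundary regimes $Q=\Theta(T^2)$ and $\bar d=\Theta(T)$.

\end{document}
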